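\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\real}[1]{\mathbb{R}^{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\trp}{\mathsf{T}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\myparagraph}[1]{\noindent\textbf{\emph{#1}}.}

\title{\LARGE\bf Bearing-Only Navigation along $k$-Ellipsoids:\\ A Short Convergence Proof for the Tangential Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

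\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Karimian and Tron on bearing-only navigation with static landmarks: from almost every starting point, their tangential field aligns the average observed bearing with a desired direction. The proof rests on one estimate, obtained by exchanging two unit vectors inside each landmark distance and applying the triangle inequality. It needs no Hessian, no invariance principle, and no separate case for collinear landmarks. It holds in every dimension $d\geq2$, and it gives an explicit exponential rate that depends on the initial sum of distances to the landmarks. We also show, with a planar four-landmark example, that almost global convergence to the home location can fail once the tangential field is combined with their normal field.
\end{abstract}

\section{INTRODUCTION}
A robot with a single camera can tell in which direction a landmark lies much more easily than how far away it is. Visual homing asks the robot to return to a place it has visited by comparing the directions it sees now with those it recorded there~\cite{hong}.

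Several control laws use the sum of these directions, or bearings. They include the average landmark vector method~\cite{lambrinos}, whose convergence was proved in~\cite{tron}, and laws that seek the geometric median of the landmarks~\cite{trinh,cheah}. To accommodate a limited field of view, Karimian and Tron~\cite{kt} split the motion into a \emph{tangential} field, which preserves the sum of distances to the landmarks, and a \emph{normal} field, which changes it. Their main convergence result~\cite[Theorem~2]{kt} states that the tangential field drives the normalized sum of bearings to its desired value almost globally.

The only earlier proof that we know is the original one. It differentiates a Lyapunov function using the Jacobian of a normalized vector and the Hessian of the sum of distances, and it examines the kernel of that Hessian when the landmarks are collinear. The step from a negative derivative to convergence is left implicit. The unwanted equilibria are then shown to have measure zero by proving that they form a curve, using the Gauss map and a differential equation that involves the inverse Hessian~\cite[Proposition~1 and Remark~2]{kt}.

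The underlying geometry is classical. Convexity of the level sets of a sum of distances is treated in~\cite{sekino,nie,kt2}, and curvature estimates for particular planar level sets appear in~\cite{vincze}. Projected gradient flows on convex hypersurfaces are studied in~\cite{markdahl}, where a two-point inequality similar to our Lemma~\ref{lem:mono} is obtained from a strongly convex defining function. A sum of distances is not strongly convex, and for collinear landmarks it is even affine along a ray.

\myparagraph{Our approach}
We keep the error measure of~\cite{kt}, the angle between the current and desired sums of bearings, and their observation that the sum of distances is conserved. We replace the rest of the argument by the inequality of Lemma~\ref{lem:swap}, which we use twice. Applied to two points of a trajectory, it gives a scalar differential inequality for the angle that can be integrated directly. Applied to two unwanted equilibria, it shows that these form a null set. The result is Theorem~\ref{thm:main}, which contains~\cite[Theorem~2]{kt} and uses no lemma of that paper.

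The introduction of~\cite{kt} also asserts that the combined field leads to the home location from almost every point. That assertion is not proved there, and Section~\ref{sec:combined} shows that it fails for some landmark configurations.

\section{NOTATION AND PRELIMINARIES}
Let $d\geq2$, and let $\cP=\{\vp_i\}_{i=1}^k\subset\real{d}$ be any set of $k\geq1$ fixed landmarks. The \emph{bearing} of $\vp_i$ from $\vx\notin\cP$ is $\vu_i(\vx)\doteq(\vp_i-\vx)/\norm{\vp_i-\vx}$. We write $\measuredangle(\cdot,\cdot)\in[0,\pi]$ for the angle between two vectors, and set
\begin{equation}
\vartheta(\vx)\doteq\sum_{i=1}^k\norm{\vp_i-\vx},\qquad
\veta(\vx)\doteq\sum_{i=1}^k\vu_i(\vx).
\end{equation}
The function $\vartheta$ is convex and tends to infinity with $\norm{\vx}$, so it attains its minimum $r_0$ at some point $\vp$. Off $\cP$ its gradient is $-\veta$, which therefore vanishes exactly where $\vartheta=r_0$. Hence the unit vector
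\begin{equation}
\vv(\vx)\doteq\veta(\vx)/\norm{\veta(\vx)}
\end{equation}
is defined, and smooth, on the open set $\Omega\doteq\{\vx\notin\cP:\vartheta(\vx)>r_0\}$.

\begin{definition}
Following~\cite{kt}, we call $\cS(r)\doteq\{\vx:\vartheta(\vx)=r\}$ a \emph{$k$-ellipsoid}, and $\bm\xi_{\vv_0}\doteq\{\vx\in\Omega:\vv(\vx)=\vv_0\}$ the \emph{isonormal set} of a unit vector $\vv_0$.
\end{definition}

Our key estimate uses the identity $\norm{a\vu-b\ve}=\norm{a\ve-b\vu}$ for unit vectors $\vu,\ve$ and scalars $a,b$, which is seen by squaring. In potential theory this identity is known as the symmetry lemma~\cite[Ch.~1]{axler}.

\begin{lemma}\label{lem:swap}
For $\vx\notin\cP$ and $\vy\in\real{d}$, with $\veta=\veta(\vx)$,
\begin{equation}\label{eq:swap}
\vartheta(\vy)^2\geq\vartheta(\vx)^2-2\vartheta(\vx)\,\veta^\trp(\vy-\vx)+\norm{\veta}^2\norm{\vy-\vx}^2 .
\end{equation}
\end{lemma}
\begin{proof}
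Write $\vp_i-\vx=a_i\vu_i$ and $\vy-\vx=b\ve$ with $\norm{\ve}=1$, so that $\sum_ia_i=\vartheta(\vx)$. Then
\[
\vartheta(\vy)=\sum_i\norm{a_i\vu_i-b\ve}=\sum_i\norm{a_i\ve-b\vu_i}\geq\norm{\vartheta(\vx)\ve-b\veta}.
\]
Squaring gives \eqref{eq:swap}.
\end{proof}

For $r>r_0$, define the positive number
\begin{equation}
\kappa(r)\doteq\frac{k}{r}\cdot\frac{r-r_0}{r+r_0}.
\end{equation}

\begin{lemma}\label{lem:mono}
If $r>r_0$ and $\vx,\vy\in\cS(r)\setminus\cP$, then
\begin{equation}\label{eq:mono}
-\big(\vv(\vy)-\vv(\vx)\big)^\trp(\vy-\vx)\geq\kappa(r)\norm{\vy-\vx}^2 .
\end{equation}
\end{lemma}
\begin{proof}
Convexity gives $r-r_0\leq\norm{\veta(\vx)}\norm{\vx-\vp}$, and the triangle inequality gives $k\norm{\vx-\vp}\leq r+r_0$. Thus $\norm{\veta(\vx)}/r\geq\kappa(r)$. Since $\vartheta(\vx)=\vartheta(\vy)=r$, inequality \eqref{eq:swap} now yields $\vv(\vx)^\trp(\vy-\vx)\geq\frac12\kappa(r)\norm{\vy-\vx}^2$. Exchange $\vx$ and $\vy$, and add.
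\end{proof}

\begin{lemma}\label{lem:null}
Every isonormal set and every $k$-ellipsoid has Lebesgue measure zero.
\end{lemma}
\begin{proof}
A hyperplane orthogonal to $\vv_0$ contains at most one point of $\bm\xi_{\vv_0}$: for two distinct such points $\vx,\vy$, inequality \eqref{eq:swap} would give both $\vartheta(\vy)>\vartheta(\vx)$ and $\vartheta(\vx)>\vartheta(\vy)$. A line that misses $\vp_1$ contains at most two points of $\cS(r)$, because $\norm{\vp_1-\vx}$, and hence $\vartheta$, is strictly convex along it. Both sets are Borel and $d\geq2$, so the claims follow from Fubini's theorem.
\end{proof}

\section{BEARING-ONLY NAVIGATION}
In the homing problem, the robot stores the bearings $\vu_i^*\doteq\vu_i(\vx^*)$ seen from a home location $\vx^*\in\Omega$, and the desired direction is $\vv^*\doteq\vv(\vx^*)$. We first prove the convergence theorem for the tangential field, where $\vv^*$ may be any unit vector. We then turn to the combined field.

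\subsection{Tangential vector field}
The tangential field of~\cite{kt} is defined on $\Omega$ by
\begin{equation}
\bm f_t\doteq-(\mathbf I_d-\vv\vv^\trp)\vv^*=c\,\vv-\vv^*,\qquad c\doteq\vv^\trp\vv^*.
\end{equation}
It is orthogonal to $\vv$, and $\norm{\bm f_t}^2=1-c^2$.

\begin{theorem}\label{thm:main}
Let $\vx:[0,T)\to\Omega$ be the maximal solution of $\dot\vx=\bm f_t(\vx)$ from a point $\vx_0\in\Omega\setminus\bm\xi_{-\vv^*}$, and let $r=\vartheta(\vx_0)$. Then:
\begin{enumerate}
\item The solution stays on $\cS(r)$, the angle $\alpha(t)\doteq\measuredangle(\vv(\vx(t)),\vv^*)$ is nonincreasing, and for $0\leq t<T$,
\begin{equation}\label{eq:rate}
\tan\frac{\alpha(t)}2\leq e^{-\kappa(r)t}\tan\frac{\alpha(0)}2 .
\end{equation}
\item Either $T=\infty$, or $\vx(t)$ tends to a landmark as $t\to T$.
\end{enumerate}
Consequently, from almost every point of $\real{d}$ the solution exists for all $t\geq0$, and $\vv\to\vv^*$ exponentially.
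\end{theorem}
\begin{proof}
We have $\dot\vartheta=-\veta^\trp\bm f_t=0$, so the solution stays on $\cS(r)$. Apply \eqref{eq:mono} to $\vx(t)$ and $\vx(t+h)$, divide by $h^2$, and let $h\to0$ to get $-\dot\vv^\trp\dot\vx\geq\kappa(r)\norm{\dot\vx}^2$. Since $\dot\vx=c\vv-\vv^*$ and $\dot\vv^\trp\vv=0$, this reads
\begin{equation}\label{eq:scalar}
\dot c\geq\kappa(r)(1-c^2).
\end{equation}
Thus $c=\cos\alpha$ is nondecreasing and stays above $-1$. The quotient $q\doteq(1-c)/(1+c)=\tan^2(\alpha/2)$ satisfies $\dot q=-2\dot c/(1+c)^2\leq-2\kappa(r)q$, which proves \eqref{eq:rate}.

If $T<\infty$, then $\vx(t)$ has a limit in $\cS(r)$, because $\norm{\dot\vx}\leq1$. By maximality this limit is outside $\Omega$. As $r>r_0$, it is a landmark.

Hence $T=\infty$ and $\vv\to\vv^*$ for every starting point outside
\begin{equation}\label{eq:bad}
\bm\xi_{-\vv^*}\cup\cS(r_0)\cup\bigcup_{i=1}^k\cS\big(\vartheta(\vp_i)\big),
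\end{equation}
and this set has measure zero by Lemma~\ref{lem:null}.
\end{proof}

This completes the proof of~\cite[Theorem~2]{kt}. The remainder of the paper records consequences and limitations.

\begin{remark}
The equilibria of $\bm f_t$ are the points where $c=\pm1$. Those with $c=-1$ are unstable: by Theorem~\ref{thm:main}, solutions that start arbitrarily close to them leave the open set $\{\vx\in\Omega:c<0\}$.
\end{remark}

The same estimates control the position of the robot.

\begin{proposition}\label{prop:position}
In the setting of Theorem~\ref{thm:main}, suppose that $\cS(r)$ contains no landmark. Then exactly one point $\vz\in\cS(r)$ has $\vv(\vz)=\vv^*$, and for all $t\geq0$,
\begin{equation}
\norm{\vx(t)-\vz}\leq\frac{2}{\kappa(r)}\,e^{-\kappa(r)t}\tan\frac{\alpha(0)}2 .
\end{equation}
\end{proposition}
\begin{proof}
The solution has a limit point $\vz$ in the compact set $\cS(r)\subset\Omega$, and $\vv(\vz)=\vv^*$ by \eqref{eq:rate}. By \eqref{eq:mono} and the Cauchy--Schwarz inequality, $\kappa(r)\norm{\vy-\vz}\leq\norm{\vv(\vy)-\vv^*}$ for every $\vy\in\cS(r)$. This gives uniqueness. It also gives the bound, since $\norm{\vv-\vv^*}=2\sin(\alpha/2)\leq2\tan(\alpha/2)$.
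\end{proof}

\subsection{Combined flow}\label{sec:combined}
Let $\delta(\vx)$ be the minimum of $\vu_i^\trp\vu_j-\vu_i^{*\trp}\vu_j^*$ over the pairs with $\vu_i^*\neq\vu_j^*$. The normal field of~\cite{kt} is $\operatorname{sign}(\delta)\vv$, and their combined field has the form
\begin{equation}\label{eq:combined}
\bm f=g_t\,\bm f_t^\circ+g_n\operatorname{sign}(\delta)\,\vv .
\end{equation}
Here $g_t,g_n$ are nonnegative gain functions, and $\bm f_t^\circ=\bm f_t/\norm{\bm f_t}$. A term is set to zero where it is undefined. The robot thus backs away whenever one of these pairs of landmarks subtends a larger angle than it does at home. However, backing away can enlarge that angle, and this can create a barrier around the home location.

\begin{proposition}\label{prop:counter}
Let $d=2$, $\cP=\{(\pm1,0),(\pm4,0)\}$, and $\vx^*=(0,1)$. For any nonnegative gains, no (locally absolutely continuous) solution of $\dot\vx=\bm f(\vx)$ with $\vartheta(\vx(0))>\vartheta(\vx^*)$ converges to $\vx^*$.
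\end{proposition}
\begin{proof}
Put $r^*\doteq\vartheta(\vx^*)=2\sqrt2+2\sqrt{17}$, so that $10<r^*<8\sqrt2$. We have $r_0=10$, and $\vartheta$ equals $10$ or $16$ at each landmark. The shell $\Sigma\doteq\{r^*<\vartheta<8\sqrt2\}$ therefore lies in $\Omega$. We claim that $\delta<0$ on $\Sigma$.

Let $\vx=(a,b)\in\Sigma$ and $\sigma=|a|+|b|$. The convex function $\vartheta$ is at most $r^*$ at $(\pm1,0)$ and $(0,\pm1)$, hence on their convex hull, so $\sigma>1$. The landmarks sum to zero, so $\vartheta(\vx)\geq4\norm{\vx}\geq2\sqrt2\,\sigma$, and $\sigma<4$. Both $\vartheta$ and $\delta$ are invariant under reflection in either axis, so we may assume $a,b\geq0$. Then
\[
a^2+b^2-5(a+b)+4\leq(\sigma-1)(\sigma-4)<0 .
\]
The left side vanishes on the circle through $(1,0)$, $(4,0)$ and $\vx^*$. Thus $\vx$ is strictly inside this circle, and it lies either on the chord joining these two landmarks or on the same side of that chord as $\vx^*$. By the inscribed angle theorem, the chord subtends a larger angle at $\vx$ than at $\vx^*$. This proves the claim.

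It follows that $\dot\vartheta=-\veta^\trp\bm f=g_n\norm{\veta}\geq0$ on $\Sigma$. Hence $\vartheta(\vx(t))\geq\min\{\vartheta(\vx(0)),8\sqrt2\}>r^*$ at all times.
\end{proof}

This home location is admissible in the sense of~\cite{kt}: the largest angle between its bearings is $2\arctan4<\pi$, so any wider field of view contains all four landmarks.

\section{EXAMPLES}
Two examples show how tight Theorem~\ref{thm:main} is. First take $k=1$. Then $r_0=0$, $\kappa(r)=1/r$, and $\vv=(\vp_1-\vx)/r$ on $\cS(r)$. Equality holds in \eqref{eq:mono}, and hence in \eqref{eq:scalar} and \eqref{eq:rate}.

Next take $\cP=\{(0,0),(\pm1,0)\}$ and $\vx^*=(0,1)$, so that $\vv^*=(0,-1)$. The curve $\cS(3)$ meets the horizontal axis only at the landmarks $(\pm1,0)$. A solution that starts on its lower arc therefore remains below the axis, where $\alpha>\pi/2$. If it does not start on $\bm\xi_{-\vv^*}$, then \eqref{eq:rate} forces $T<\infty$, and the robot reaches a landmark. So the collision alternative in Theorem~\ref{thm:main} does occur, and the exceptional starting points in $\Omega$ need not all lie on the curve $\bm\xi_{-\vv^*}$ named in~\cite[Remark~2]{kt}.

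\section{CONCLUSIONS}
We derived almost global convergence of the tangential field, with an exponential rate on each $k$-ellipsoid, from a triangle inequality for the sum of distances. The combined field does not share this property for every landmark configuration. A natural next step is to determine the configurations, or the modified normal fields, for which it does.

\end{document}
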